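# Almost Additive Redistribution with Needs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study rules that redistribute income among agents with nonnegative incomes and needs. Additivity, which makes the timing of assessment irrelevant, is known to lead to linear taxation. We allow timing to have a total effect of $\delta$ times the sum of all incomes and needs, and describe the anonymous and homogeneous rules that result. Each is approximated by a tax schedule, a subsidy schedule and a uniform transfer, with average rates that move by at most $\delta/2$ per doubling of income or need. The error grows logarithmically with the Theil indices of incomes and needs. Each is also approximated by a linear rule, with an error whose leading term is $\delta$ times the Theil index. A logarithmic progressive tax attains that term. Up to a distance of order $\delta$, the rules are exactly those whose personal rates come from logarithms of weighted Nash bargaining solutions, scaled by a factor of order $\delta$. No constant depends on the number of agents.

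## 1 Introduction

Under a progressive tax, it matters when income is received (Vickrey, 1939). Martínez and Moreno-Ternero (2024) show what happens if timing may not matter at all. Their model adds needs to the redistribution model of Ju et al. (2007). Their central axiom, *additivity*, asks that assessing two periods separately or jointly give the same outcome. Together with equal treatment of equals and continuity, it singles out the *linear rules*: a flat tax on income, a flat subsidy on needs, and a uniform transfer. They also point to additivity as an axiom that calls for closer examination.

Additivity is an exact equality, and a society may well tolerate small timing effects. If only nearly linear rules have small timing effects, the case for linear taxation is robust. If not, one would like to know which other tax systems become available. In this paper, we answer both questions. We call a rule *$\delta$-additive* if the individual gains and losses from pooling two periods, in absolute value, add up to at most $\delta$ times the sum of all incomes and needs. We take incomes and needs to be nonnegative, and rules to be anonymous and homogeneous. Otherwise, each allocation may depend on the whole profile in any way.

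Our first result (Theorem 1) derives the familiar shape of a tax system from these axioms. Every such rule is approximated by an income tax schedule, a separate subsidy schedule for needs, and a uniform transfer. Average rates may rise or fall, but by no more than $\delta/2$ each time income or need doubles. The error is of order $\delta\log(2+\theta)$, where $\theta$ is the Theil index, and this order cannot be improved (Proposition 1).

Our second result (Theorem 2) removes the dependence on inequality and identifies the whole class. Up to absolute constants, the $\delta$-additive rules are those near *bargaining rules*, whose personal rates are read from weighted Nash solutions.

We then develop two consequences.

First, we measure how robust linear taxation is. Every such rule is approximated by a linear rule with error $\delta\theta+O(\delta\log(2+\theta))$, and a logarithmic progressive tax shows that the leading term is exact (Theorem 3). Thus, linearity is robust where inequality is bounded. It is not robust in general: however small $\delta>0$ is, large populations admit well-behaved $\delta$-additive rules that are far from every linear rule (Proposition 2). Uniform robustness returns if timing effects are bounded agent by agent (Proposition 3).

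Second, we show that the axiom, stated for two periods, controls any number of periods. The resulting bound depends on mobility and not on the length of the horizon (Theorem 4).

Other axiomatic routes lead to flat taxes (Ju et al., 2007; Casajus, 2015) or to equal sacrifice (Young, 1988). Yang and Dworczak (2026) obtain progressivity from a requirement on how taxpayers search. Approximate versions of axioms, in the tradition of Hyers (1941), have been studied in decision theory by Chambers and Echenique (2025). We know of no earlier results of this kind for redistribution rules.

Our closest mathematical precedents come from Banach space theory. Ribe (1979) and Kalton and Peck (1979) discovered that maps built from $x\log x$ are almost additive without being near linear maps. Theorem 1(a) is essentially the estimate of Kalton and Peck. Kalton (1988, 1992) studied *centralizers*, which are maps that almost commute with coordinatewise multiplication. He represented them, on suitable function spaces, through a functional that economists would call the maximal log Nash product (see Castillo et al., 2017, for an account). Lemmas 3 to 5 and the construction in Theorem 2 are a self-contained finite version of that theory, and the strategy is his. A redistribution rule, however, is not assumed to have any such coordinatewise structure. We derive it from impartiality (Lemma 2). We also obtain the approximation by schedules and the sharp Theil bound, for which we know of no counterpart in that literature.

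Section 2 sets up the model. Section 3 contains the characterizations. Sections 4 and 5 deal with linear taxation and with long horizons. Section 6 discusses the assumptions. Proofs are gathered in the Appendix.

## 2 The model

There is a set $N=\{1,\dots,n\}$ of **agents**, with $n\ge2$. A **problem** is a pair $(y,z)\in\mathbb R^n_+\times\mathbb R^n_+$ of **incomes** and **needs**, with totals $Y$ and $Z$. A **rule** assigns to each problem a vector $R(y,z)\in\mathbb R^n$ whose coordinates sum to $Y$.

For $x\in\mathbb R^n$, let $\|x\|=\sum_i|x_i|$, let $\bar x$ be the mean of $x$, and let $Px=x-\bar x\mathbf 1$. Vectors are multiplied coordinatewise. Logarithms are in base 2. The **Theil index** (Theil, 1967) of $u\in\mathbb R^n_+\setminus\{0\}$ is
$$\theta(u)=\sum_i\frac{u_i}{\|u\|}\log\frac{u_i}{\bar u}\in[0,\log n],$$
and $\theta(0)=0$. Here and below, a term multiplied by a zero income or need is zero.

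We consider three axioms. The first two say that names and monetary units are irrelevant.

**Anonymity.** For each problem and each permutation $\pi$ of the coordinates, $R(\pi y,\pi z)=\pi R(y,z)$.

**Homogeneity.** For each problem and each $c>0$, $R(cy,cz)=cR(y,z)$.

The third limits the effect of timing. It is additivity when $\delta=0$.

**$\delta$-additivity.** For each pair of problems,
$$\|R(y+y',z+z')-R(y,z)-R(y',z')\|\le\delta\,(Y+Y'+Z+Z').$$

We now define three families of rules. All have the form
$$R(y,z)=y-P\big(y\,t(y)\big)+P\big(z\,s(z)\big).\tag{1}$$
That is, agent $i$ pays the rate $t_i(y)$ on her income and receives the rate $s_i(z)$ on her need, and the balance is shared equally.

**Linear rules.** There are $t,s\in\mathbb R$ such that $t_i(y)=t$ and $s_i(z)=s$.

These are the rules of Martínez and Moreno-Ternero (2024). Laissez faire, full redistribution and need-adjusted full redistribution correspond to $(t,s)=(0,0)$, $(1,0)$ and $(1,1)$.

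**Schedule rules with slope $\tau\ge0$.** There are $a,b:(0,\infty)\to\mathbb R$ such that $t_i(y)=a(y_i/\bar y)$ and $s_i(z)=b(z_i/\bar z)$, where
$$|a(x)-a(x')|\le\tau|\log(x/x')|\quad\text{and}\quad|b(x)-b(x')|\le\tau|\log(x/x')|.$$
The **logarithmic rule** with slope $\tau$ is the case $a=b=\tau\log$.

For the third family, a **bargaining set** is a compact, convex, permutation-invariant set $X\subset\mathbb R^n_+$ that contains a strictly positive vector. The weighted Nash solution $\nu(X,u)$ maximizes $\prod_ix_i^{u_i}$ over $X$ (Nash, 1950; Kalai, 1977). Its $i$-th coordinate is unique and positive when $u_i>0$. For the ball $X^\circ=\{x\ge0:\sum_ix_i^2\le n\}$, that coordinate is $\sqrt{u_i/\bar u}$. Let
$$\rho_i(X,u)=\log\frac{\nu_i(X,u)}{\nu_i(X^\circ,u)}.$$

**Bargaining rules with intensity $\tau\ge0$.** There are $t,s\in\mathbb R$ and bargaining sets $X,X'$ such that $t_i(y)=t+\tau\rho_i(X,y)$ and $s_i(z)=s+\tau\rho_i(X',z)$.

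Thus, an agent's tax rate depends on how much better she does in $X$ than in the ball, when bargaining power is proportional to income. The ball gives a flat tax. The simplex $\{x\ge0:\|x\|\le n\}$ gives a logarithmic progressive tax, and the unit cube gives a regressive one.

Finally, we say that $R'$ **approximates $R$ with error $g(\theta)$** if, for each problem,
$$\|R(y,z)-R'(y,z)\|\le Y\,g(\theta(y))+Z\,g(\theta(z)).$$
The **distance** between $R$ and $R'$ is the smallest constant $g$ for which this holds.

## 3 Characterization results

Our first result links the axioms to tax schedules.

**Theorem 1.** *The following statements hold:*

*(a) Each schedule rule with slope $\tau$ satisfies anonymity, homogeneity and $5\tau$-additivity.*

*(b) Each rule satisfying anonymity, homogeneity and $\delta$-additivity is approximated by a schedule rule with slope $\delta/2$, with error*
$$\delta\,\big(2\log(5+\theta)+14\big).$$

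Up to that error, several features of the linear rules survive. Revenue is returned in equal shares. The subsidy for needs is not means-tested. An agent's rates depend on others only through the two means. Flat rates are replaced by a limit on how fast rates can change.

The error in Theorem 1 grows with inequality, although slowly. Bargaining rules remove that dependence.

**Theorem 2.** *The following statements hold:*

*(a) Each bargaining rule with intensity $\tau$ satisfies anonymity, homogeneity and $7\tau$-additivity.*

*(b) Each rule satisfying anonymity, homogeneity and $\delta$-additivity is within distance $422\,\delta$ of a bargaining rule with intensity $36\,\delta$.*

A rule within distance $d$ of a $7\tau$-additive rule is $(7\tau+2d)$-additive. Theorem 2 is therefore a characterization when the population varies. A sequence of anonymous and homogeneous rules, one for each $n$, is $\delta$-additive for some common $\delta$ if and only if it stays at bounded distance from bargaining rules with some common intensity.

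Schedules cannot replace bargaining sets in this characterization.

**Proposition 1.** *Let $\delta>0$ and $n=4^L$, where $L$ is a power of two. There is a rule satisfying anonymity, homogeneity and $\delta$-additivity whose distance from every schedule rule, of any slope, is at least $\delta(\log\log n-4)/42$.*

As $\theta\le\log n$, the logarithmic order of the error in Theorem 1 cannot be improved.

## 4 Linear taxation

The Theil index measures how much of the case for linearity survives.

**Theorem 3.** *The following statements hold:*

*(a) Each rule satisfying anonymity, homogeneity and $\delta$-additivity is approximated by a linear rule with error*
$$\delta\,\big(\theta+2\log(5+\theta)+15\big).$$

*(b) The logarithmic rule with slope $\delta/2$ satisfies the three axioms. If $\delta>0$, $n$ is even, and a linear rule approximates it with error $\delta g(\theta)$, then*
$$g(\theta)\ge\theta-\log(1+\theta)-2-2g(1)\quad\text{for each }\theta\in[0,\log n].$$

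Hence, to leading order in $\theta$, no anonymous and homogeneous rule departs further from linearity than the logarithmic rule with the same bound on timing effects. The logarithmic schedule is, up to scale, the first-order term in $\kappa$ of the tax function $x-x^{1-\kappa}$, which is common in quantitative work (e.g., Heathcote et al., 2017).

The rates of the logarithmic rule are unbounded. Linearity can also fail with conventional rates.

**Proposition 2.** *Let $0<\delta\le1/2$. Define $f$ by $f(0)=0$ and $f'(x)=\min\{1,\frac\delta2\max\{0,\log x\}\}$. Let $R$ collect the tax $\bar yf(y_i/\bar y)$ from each agent $i$ and share the revenue equally. Then $R$ is anonymous, homogeneous, continuous and $\delta$-additive. Its allocations are nonnegative and weakly preserve the order of incomes. For all large even $n$, its distance from every linear rule exceeds $1/2$.*

This rule ignores needs. On our domain, it thus meets all the axioms in Theorem 2(a) of Martínez and Moreno-Ternero (2024), with $\delta$-additivity in place of additivity.

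What drives these examples is that $\delta$-additivity allows a large proportional effect on agents who hold a small share of income. If each agent is protected separately, linearity is robust whatever the level of inequality.

**Proposition 3.** *Let $R$ be anonymous and homogeneous. Suppose that, whenever $(y,z)=(y',z')+(y'',z'')$, each agent $i$ has*
$$|R_i(y,z)-R_i(y',z')-R_i(y'',z'')|\le\delta\,(y_i+z_i+\bar y+\bar z).$$
*Then there is a linear rule $R'$ such that $|R_i(y,z)-R'_i(y,z)|\le2\delta(y_i+z_i)+6\delta(\bar y+\bar z)$ for each problem and each $i$.*

## 5 Many periods

Iterating $\delta$-additivity over $J$ periods gives a bound of order $\delta\log J$. A bound that is independent of $J$ is available. For profiles $u^1,\dots,u^J$ with sum $u$, define their **mobility** as
$$M(u^1,\dots,u^J)=\sum_j\|u^j\|\,\theta(u^j)-\|u\|\,\theta(u).$$
This is the inequality that disappears when periods are pooled, in the spirit of Shorrocks (1978).

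**Theorem 4.** *Let $R$ satisfy anonymity, homogeneity and $\delta$-additivity, and let $(y,z)=\sum_{j=1}^J(y^j,z^j)$. Then*
$$\Big\|R(y,z)-\sum_jR(y^j,z^j)\Big\|\le188\,\delta\,(Y+Z)+36\,\delta\,\big(M(y^1,\dots,y^J)+M(z^1,\dots,z^J)\big).$$

The mobility term is needed. Suppose there are no needs and half of the agents earn one unit each, all in different periods. Then $M=Y\log(n/2)$, and the left-hand side equals $\delta M/2$ for the logarithmic rule with slope $\delta/2$.

## 6 Discussion

Our assumptions differ from those of Martínez and Moreno-Ternero (2024) in three ways, besides the relaxation of additivity.

First, we assume homogeneity instead of continuity. Under exact additivity, continuity implies homogeneity.

Second, we assume anonymity instead of **equal treatment of equals**, which only asks that agents with the same income and need receive the same amount. This affects only the additive constants in our approximations.

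**Proposition 4.** *Each rule satisfying equal treatment of equals, homogeneity and $\delta$-additivity is within distance $116\,\delta$ of a rule satisfying anonymity, homogeneity and $\delta$-additivity.*

Third, we exclude negative incomes. Suppose they are allowed, and $\delta$-additivity is stated with $\|y\|+\|y'\|$ in place of $Y+Y'$. Write $y=y^+-y^-$. As $(y,z)+(y^-,0)=(y^+,z)$, the allocation $R(y,z)$ is within $2\delta(\|y\|+Z)$ of $R(y^+,z)-R(y^-,0)$, and our results apply to both terms. In particular, the case $\delta=0$ gives back the original characterization of the linear rules.

The leading term in Theorem 3 is sharp, but we have not optimized the other constants. When both Theil indices are at most 1, Theorem 3 gives an error below $22\delta$, which is informative only for small $\delta$. Theorem 2 serves to identify the class of rules as populations grow, and at realistic sizes Theorems 1 and 3 give smaller bounds. Finally, we do not claim that the approximating rules inherit other properties of the original rule, such as lower bounds.

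## Appendix

### Preliminaries

We write $\mathbf 1_S$ for the indicator of $S\subseteq N$, $u(S)=\sum_{i\in S}u_i$, and $\log_+=\max\{0,\log\}$. We use the following facts freely.

- $\|Px\|\le2\|x\|$, and $\|P\mathbf 1_S\|=2m(1-m/n)$ if $|S|=m$.
- If the coordinates of $x$ sum to zero, then $|x(S)|\le\|x\|/2$.
- $r\log(1/r)\le0.54$ for $r\in[0,1]$.
- (Gibbs) If $w$ is a probability vector, $q_k>0$ and $\sum_kq_k\le1$, then $\sum_kw_k\log(1/w_k)\le\sum_kw_k\log(1/q_k)$.

The third fact gives
$$\sum_iu_i\log_+(u_i/\bar u)\le\|u\|\,(\theta(u)+1).\tag{2}$$

For a split $u=\sum_{j=1}^Ju^j$, we discard zero pieces and define $p_j=\|u^j\|/\|u\|$ and, where $u_i>0$, $r_{ji}=u^j_i/(p_ju_i)$. Then its mobility $M$ satisfies
$$M=\sum_{j,i}u^j_i\log r_{ji},\qquad 0\le M\le\|u\|\log J,\qquad\sum_{j,i}u^j_i\log_+\frac1{r_{ji}}\le0.54\,\|u\|.\tag{3}$$
The middle statement holds because $M/\|u\|$ is the mutual information between the agent and the period of a random unit of $u$.

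We call a map $G:\mathbb R^n_+\to\mathbb R^n$ *$\delta$-additive* if it is homogeneous and $\|G(u+v)-G(u)-G(v)\|\le\delta\|u+v\|$ for all $u,v$. We call it *balanced* if the coordinates of $G(u)$ always sum to zero.

Given a homogeneous and $\delta$-additive rule $R$, let $F^1(u)=u-R(u,0)$ and $F^2(u)=R(0,u)$. Both maps are balanced and $\delta$-additive. They inherit anonymity, or equal treatment of equals, from $R$. Moreover,
$$\big\|R(y,z)-\big(y-F^1(y)+F^2(z)\big)\big\|\le\delta(Y+Z).\tag{4}$$
Below, $F$ stands for either map.

**Lemma 1.** *Let $G$ be $\delta$-additive and let $u=\sum_ku^k$ be a finite or countable sum in $\mathbb R^n_+$. If $q_k>0$ and $\sum_kq_k\le1$, then*
$$\Big\|G(u)-\sum_kG(u^k)\Big\|\le\delta\sum_k\|u^k\|\,\lceil\log(1/q_k)\rceil.$$

*Proof.* For a finite sum, Kraft's inequality (Cover and Thomas, 2006) provides a binary tree whose $k$-th leaf has depth $\lceil\log(1/q_k)\rceil$. Add the pieces along the tree. Each addition costs at most $\delta$ times the mass involved, which gives the bound.

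Splitting a vector $v$ into its coordinates now shows that $\|G(v)\|\le C\|v\|$ for some $C$ independent of $v$. For a countable sum, merge a tail into one piece, whose weight is the sum of its weights. This does not increase the bound. Then let the tail shrink to zero. ∎

### Proof of Theorem 1

(a) Anonymity and homogeneity are clear. Let $G_i(u)=u_ia(u_i/\bar u)$. For a split of $u$ into two pieces, (3) gives
$$\|G(u)-G(u^1)-G(u^2)\|\le\tau\sum_{j,i}u^j_i|\log r_{ji}|\le\tau(M+1.08\|u\|)\le2.08\,\tau\|u\|.$$
Applying $P$ at most doubles this. The same holds for needs.

(b) By anonymity and balance, $F(\mathbf 1)=0$, and there are numbers $a_m$ such that $F(\mathbf 1_S)=a_mP\mathbf 1_S$ whenever $0<|S|=m<n$.

*Step 1.* We claim that, for $m\le m'\le n/2$,
$$|a_m-a_{m'}|\le\tfrac\delta2\log(m'/m)+\tfrac52\delta.\tag{5}$$
If $2m\le n/2$, adding the indicators of two disjoint sets of size $m$ gives $|a_{2m}-a_m|\cdot4m(1-2m/n)\le2m\delta$. Hence $|a_{2m}-a_m|\le\delta/2+2m\delta/n$. Double $m$ until it reaches some $m''\in(m'/2,m']$. Summing,
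$$|a_m-a_{m''}|\le\tfrac\delta2\log(m'/m)+\delta.$$

If $m''<m'$, take sets $S\subset T$ of sizes $m''$ and $m'$, and let $x=F(\mathbf 1_T)-F(\mathbf 1_S)-F(\mathbf 1_{T\setminus S})$. This vector sums to zero and has norm at most $\delta m'$. It is constant on $S$ and on $N\setminus T$, and the two values differ by $a_{m'}-a_{m''}$. Therefore
$$|a_{m'}-a_{m''}|\le\frac{\delta m'}2\Big(\frac1{m''}+\frac1{n-m'}\Big)\le\frac32\delta,$$
which proves (5).

*Step 2.* Define
$$a(x)=\tfrac54\delta+\min_{1\le m\le n/2}\Big\{a_m+\tfrac\delta2\big|\log\max\{x,2\}-\log(n/m)\big|\Big\}.$$
This schedule has slope $\delta/2$ and is constant on $(0,2]$. By (5), $|a(n/m)-a_m|\le\frac54\delta$ for $m\le n/2$. We claim that each nonempty set $S$, of size $m$, satisfies
$$\|F(\mathbf 1_S)-a(n/m)P\mathbf 1_S\|\le4\delta m.\tag{6}$$
This is immediate if $m\le n/2$ or $m=n$. Otherwise, let $p=1-m/n<1/2$. Adding $\mathbf 1_S$ and $\mathbf 1_{N\setminus S}$ gives $\|(a_m-a_{n-m})P\mathbf 1_S\|\le\delta n\le2\delta m$. As $a(n/m)=a(2)$, we also have
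$$\|(a_{n-m}-a(n/m))P\mathbf 1_S\|\le2mp\Big(\tfrac54\delta+\tfrac\delta2\log\tfrac1{2p}\Big)=\delta mp\Big(\tfrac32+\log\tfrac1p\Big)\le2\delta m.$$

*Step 3.* Let $u\ne0$ and $\theta=\theta(u)$. By homogeneity, assume $\bar u=1$. Expanding each coordinate in base 2, write $u=\sum_{k\in\mathbb Z}2^k\mathbf 1_{S_k}$, and omit empty sets from the sums below. Let $w_k=2^k|S_k|/n$, so that $\sum_kw_k=1$.

As $w_k\le2^k$, we have $\sum_{k<0}|k|w_k\le2$. By (2), $\sum_{k>0}kw_k\le\theta+1$. Set
$$q_k=\frac{2^{k/2}}{\theta+5}\quad(k<0),\qquad q_k=\frac1{\theta+5}\Big(\frac{\theta+1}{\theta+2}\Big)^k\quad(k\ge0).$$
These weights sum to $(\theta+3+\sqrt2)/(\theta+5)<1$, and
$$h:=\sum_kw_k\log\frac1{q_k}\le\log(\theta+5)+1+\log e\le\log(\theta+5)+\tfrac52.$$
By Lemma 1 and (6),
$$\Big\|F(u)-P\sum_k2^ka(2^k/w_k)\mathbf 1_{S_k}\Big\|\le\delta n(h+1)+4\delta n.$$
Now replace $a(2^k/w_k)$ by $a(u_i)$ in each coordinate $i\in S_k$. The cost is at most
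$$2\cdot\frac\delta2\sum_k\sum_{i\in S_k}2^k\Big(\log\frac1{w_k}+\log\frac{u_i}{2^k}\Big)\le\delta n(h+3).$$
The first term is bounded by Gibbs' inequality. For the second, let $k^*$ be the position of the leading digit of $u_i$. Then $\log(u_i/2^k)\le1+k^*-k$, and $\sum_{k\le k^*}2^k(k^*-k)\le2u_i$.

Altogether,
$$\|F(u)-P(u\,a(u/\bar u))\|\le\delta\|u\|(2h+8)\le\delta\|u\|\big(2\log(5+\theta)+13\big).$$
Apply this to $F^1$ and $F^2$, and use (4). ∎

### Proof of Theorem 2

Call a map $\Omega$ *local* if $\Omega_i(u)=0$ whenever $u_i=0$.

**Lemma 2.** *Let $F$ be balanced and $\delta$-additive, and let it treat equals equally. There is a local $2\delta$-additive map $\Omega$ with $\|F(u)-P\Omega(u)\|\le\delta\|u\|$ for all $u$. If $F$ is anonymous, $\Omega$ can be chosen anonymous.*

*Proof.* Partition $N$ into sets $N_1,N_2$ of sizes $\lfloor n/2\rfloor,\lceil n/2\rceil$. If $u$ is supported in one of them, all agents with $u_i=0$ have the same value $c(u)$ of $F_i(u)$. Set $\Omega(u)=F(u)-c(u)\mathbf 1$. For general $u$, set $\Omega(u)=\Omega(u\mathbf 1_{N_1})+\Omega(u\mathbf 1_{N_2})$. This map is local and homogeneous. By balance, $P\Omega(u)=F(u\mathbf 1_{N_1})+F(u\mathbf 1_{N_2})$, which is within $\delta\|u\|$ of $F(u)$.

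If $u,v$ are supported in $N_1$, then $x=F(u+v)-F(u)-F(v)$ equals some constant $\gamma$ on $N_2$. The corresponding difference for $\Omega$ is $x-\gamma\mathbf 1$, and
$$\|x-\gamma\mathbf 1\|\le\|x\mathbf 1_{N_1}\|+\frac{|N_1|}{|N_2|}\|x\mathbf 1_{N_2}\|\le2\|x\|.$$
The same holds with $N_1$ and $N_2$ exchanged, so $\Omega$ is $2\delta$-additive. If $F$ is anonymous, replace $\Omega(u)$ by the average of $\pi^{-1}\Omega(\pi u)$ over all permutations. All the stated properties are preserved. ∎

In the next two lemmas, $\Omega$ is local and $\varepsilon$-additive. We write $\Omega(u)=u\,t(u)$, with $t_i(u)=0$ if $u_i=0$, and note that $t(cu)=t(u)$ for $c>0$. Let
$$e_u(S)=\big\|u\mathbf 1_S\big(t(u\mathbf 1_S)-t(u)\big)\big\|.$$

**Lemma 3.** *The following statements hold:*

*(i) For each partition $(S_k)$ of $N$, and weights as in Lemma 1, $\sum_ke_u(S_k)\le\varepsilon\sum_ku(S_k)\lceil\log(1/q_k)\rceil$. In particular, $e_u(S)\le\varepsilon\|u\|$ for each $S$.*

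*(ii) If $c>0$ and $0\le v\le cu$, then $\|\Omega(v)-v\,t(u)\|\le3\varepsilon c\|u\|$.*

*(iii) Let $\|u\|=1$. Take finitely many sets $A_\alpha$ with $u(A_\alpha)>0$, and numbers $c_\alpha>0$ with $\sum_\alpha c_\alpha\mathbf 1_{A_\alpha}\le\mathbf 1$. Then*
$$\sum_\alpha c_\alpha e_u(A_\alpha)\le4\varepsilon+2\varepsilon\sum_\alpha c_\alpha u(A_\alpha)\log\frac8{u(A_\alpha)}.$$

*Proof.* (i) By locality, $\sum_ke_u(S_k)=\|\Omega(u)-\sum_k\Omega(u\mathbf 1_{S_k})\|$. Apply Lemma 1.

(ii) By homogeneity, take $c=1$. Let $\mu$ be the supremum of $\|\Omega(v)-v\,t(u)\|$ over $0\le v\le u$. It is finite by the proof of Lemma 1. Given $v$, let $S=\{i:v_i\ge u_i/2\}$. Then $v=\frac12u\mathbf 1_S+\frac12v'$ with $0\le v'\le u$, so
$$\|\Omega(v)-v\,t(u)\|\le\varepsilon\|u\|+\tfrac12e_u(S)+\tfrac12\mu.$$
By (i), $\mu\le3\varepsilon\|u\|$.

(iii) Select each index $\alpha$ independently, with probability $c_\alpha/2$. If $\alpha$ is selected, let $B_\alpha$ consist of the members of $A_\alpha$ that lie in no other selected set. Otherwise, let $B_\alpha$ be empty. By independence and the union bound, each $i\in A_\alpha$ lies in $B_\alpha$ with probability at least $c_\alpha/4$. Thus,
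$$\frac14\sum_\alpha c_\alpha e_u(A_\alpha)\le\mathbb E\sum_\alpha\big\|u\mathbf 1_{B_\alpha}\big(t(u\mathbf 1_{A_\alpha})-t(u)\big)\big\|\le\mathbb E\sum_{\alpha\text{ selected}}\big(e_{u\mathbf 1_{A_\alpha}}(B_\alpha)+e_u(B_\alpha)\big).$$
By (i), $e_{u\mathbf 1_{A_\alpha}}(B_\alpha)\le\varepsilon u(A_\alpha)$.

The sets $B_\alpha$ are disjoint, and those with $u(B_\alpha)=0$ contribute nothing. Apply (i) with weight $u(B_\alpha)/2$ on each of the others, and weight $1/2$ on the rest of $N$. As $x\log(4/x)$ is increasing on $[0,1]$,
$$\sum_\alpha e_u(B_\alpha)\le\varepsilon+\varepsilon\sum_{\alpha\text{ selected}}u(A_\alpha)\log\frac4{u(A_\alpha)}.$$
Taking expectations gives the result. ∎

**Lemma 4.** *For each finite split $u=\sum_ju^j$ with mobility $M$,*
$$\sum_j\|\Omega(u^j)-u^jt(u)\|\le\varepsilon\,(46\|u\|+9M).$$

*Proof.* Assume $\|u\|=1$. For $k\ge1$, let $A_{jk}=\{i:u_i>0,\ 2^k\le r_{ji}<2^{k+1}\}$, and let $A_{j0}$ contain the remaining agents. Set $v^{jk}=u^j\mathbf 1_{A_{jk}}$ and $K=\sum_{j,k}k\|v^{jk}\|$. By (3), $K\le M+1$. Lemma 1, with $q_k=2^{-k-1}$, gives
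$$\sum_j\Big\|\Omega(u^j)-\sum_k\Omega(v^{jk})\Big\|\le\varepsilon(K+1).$$

As $v^{j0}\le2p_ju$, Lemma 3(ii) gives $\sum_j\|\Omega(v^{j0})-v^{j0}t(u)\|\le6\varepsilon$.

From now on, consider only pairs with $k\ge1$ and $A_{jk}\neq\emptyset$. Let $c_{jk}=2^kp_j$, so that $c_{jk}u\mathbf 1_{A_{jk}}\le v^{jk}\le2c_{jk}u\mathbf 1_{A_{jk}}$. Comparing first with the rates $t(u\mathbf 1_{A_{jk}})$, by Lemma 3(ii), we get
$$\|\Omega(v^{jk})-v^{jk}t(u)\|\le6\varepsilon\|v^{jk}\|+2c_{jk}e_u(A_{jk}).$$
As $\sum_jp_jr_{ji}=1$, we have $\sum c_{jk}\mathbf 1_{A_{jk}}\le\mathbf 1$. The inequality $\log x\le x$, with $x=4^{-k}/u(A_{jk})$, gives
$$\sum c_{jk}u(A_{jk})\log\frac8{u(A_{jk})}\le\sum(3+2k)\|v^{jk}\|+\sum p_j2^{-k}\le4+2K.$$
By Lemma 3(iii), $\sum c_{jk}e_u(A_{jk})\le\varepsilon(12+4K)$. The total is at most
$$\varepsilon\big(K+1+6+6+24+8K\big)\le\varepsilon(46+9M).\qquad∎$$

**Lemma 5.** *For each bargaining set $X$, the local map $u\mapsto u\log\nu(X,u)$ is $(\log3)$-additive.*

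*Proof.* Homogeneity is clear. Write $\nu(u)=\nu(X,u)$. The first-order condition for $\nu(u)$ says that $\sum_iu_ix_i/\nu_i(u)\le\|u\|$ for all $x\in X$.

Let $w=u+v$ with $u,v\ne0$, and let $\xi_i=\nu_i(u)/\nu_i(w)$ where $u_i>0$. The conditions for $w$ and $u$ give $\sum_iu_i\xi_i\le\|w\|$ and $\sum_iu_i/\xi_i\le\|u\|$. By Jensen's inequality,
$$\sum_iu_i|\log\xi_i|\le\sum_iu_i\log(\xi_i+1/\xi_i)\le\|u\|\log\big(1+\|w\|/\|u\|\big).$$
Add the analogous bound for $v$. By Jensen's inequality again, the sum is at most $\|w\|\log3$. ∎

We now prove the theorem.

(a) Anonymity follows from the symmetry of the bargaining sets and the uniqueness of the Nash solution. Homogeneity is clear. By Lemma 5, the map $u\mapsto u\rho(X,u)$ is $(2\log3)$-additive. Hence the rule is $(4\tau\log3)$-additive, and $4\log3<7$.

(b) If $\delta=0$, the rule is linear by Theorem 1. So let $\delta>0$, $\varepsilon=2\delta$, $\tau=18\varepsilon$ and $c=46/18$. Take an anonymous $\Omega$ from Lemma 2, and define
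$$\psi(u)=\frac1\tau\sum_i\Omega_i(u)+\frac12\|u\|\theta(u).$$
By Lemma 4, each finite split of $u$ satisfies
$$-c\|u\|\le\sum_j\psi(u^j)-\psi(u)\le M+c\|u\|.\tag{7}$$
With the convention $0^0=1$, let
$$X_0=\Big\{x\in\mathbb R^n_+:\prod_ix_i^{v_i}\le2^{\psi(v)}\text{ for all }v\in\mathbb R^n_+\Big\},$$
and let $X$ be the convex hull of $X_0$. The set $X_0$ is closed and permutation-invariant. Taking unit vectors for $v$ shows that it is bounded. So $X$ is compact and permutation-invariant. Let $\Phi(u)=\max_{x\in X}\sum_iu_i\log x_i$. We show that $|\Phi(u)-\psi(u)|\le c\|u\|$ for each $u\ne0$.

*Lower bound.* Let $\psi^*(v)$ be the infimum of $\sum_j\psi(v^j)$ over all finite splits of $v$. This function is homogeneous and subadditive. By (7), $\psi(v)-c\|v\|\le\psi^*(v)\le\psi(v)$.

Let $S$ be the support of $u$. The restriction of $\psi^*$ to $\mathbb R^S_+$ has a subgradient $\sigma$ at the interior point $u$. By homogeneity, $\sum_{i\in S}\sigma_iv_i\le\psi^*(v)$ on $\mathbb R^S_+$, with equality at $u$. So the vector equal to $2^{\sigma_i}$ on $S$, and to zero elsewhere, lies in $X_0$. This gives $\Phi(u)\ge\psi(u)-c\|u\|$. Taking $u=\mathbf 1$ also shows that $X$ is a bargaining set.

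*Upper bound.* Let $x=\sum_j\beta_jx^j$ be a convex combination of points of $X_0$, with $x_i>0$ on $S$. Split $u$ by setting $u^j_i=u_i\beta_jx^j_i/x_i$ on $S$. Where $u^j_i>0$, we have $x_i=x^j_i\beta_j/(p_jr_{ji})$. By the definition of $X_0$, (3), Gibbs' inequality and (7),
$$\sum_iu_i\log x_i=\sum_{j,i}u^j_i\log x^j_i-M+\|u\|\sum_jp_j\log\frac{\beta_j}{p_j}\le\sum_j\psi(u^j)-M\le\psi(u)+c\|u\|.$$

*From revenue to individual taxes.* Let $\Gamma(u)=\Omega(u)-\tau u\rho(X,u)$. This map is local. It is $59\varepsilon$-additive by Lemma 5, as $1+36\log3<59$. Moreover, for all $u$,
$$\Big|\sum_i\Gamma_i(u)\Big|=\tau|\psi(u)-\Phi(u)|\le46\varepsilon\|u\|.$$
Let $T=\{i:\Gamma_i(u)>0\}$. By locality,
$$\|\Gamma(u)\|\le\sum_i\Gamma_i(u\mathbf 1_T)-\sum_i\Gamma_i(u\mathbf 1_{N\setminus T})+59\varepsilon\|u\|\le105\varepsilon\|u\|.$$
Hence $\|F(u)-\tau P(u\rho(X,u))\|\le(\delta+210\varepsilon)\|u\|=421\delta\|u\|$. Apply this to $F^1$ and $F^2$, and use (4). ∎

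### Proof of Proposition 1

Let $X$ be the convex hull of the permutations of the vector $\big(\sqrt{n/r}\big)_{r=1}^n$. Consider the bargaining rule with this $X$, with $X'=X^\circ$, $t=s=0$ and $\tau=\delta/7$. It satisfies the axioms by Theorem 2. Suppose that a schedule rule, with income schedule $a$, is at distance $d$ from it. We use problems with $z=0$.

If $|S|=m$, the Nash solution for the weights $\mathbf 1_S$ gives each member of $S$ the amount $\frac1m\sum_{r\le m}\sqrt{n/r}$. This lies between $\sqrt{n/m}$ and $2\sqrt{n/m}$, so $\rho_i(X,\mathbf 1_S)\in[0,1]$ on $S$. For $m\le n/2$ we have $\|P\mathbf 1_S\|\ge m$, and therefore $a(n/m)\le d+\tau$.

Now, for $l=L+1,\dots,2L$, give $n2^{-l}$ agents the income $2^l/L$. The other agents, who are at least half of the population, have no income. Then $\bar y=1$. Each positive income equals $n/m$ for an integer $m\le n/2$, so the schedule raises at most $n(d+\tau)$.

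At most $n2^{1-l}$ agents have an income of $2^l/L$ or more. So some point of $X$ gives at least $2^{(l-1)/2}$ to each member of group $l$, for every $l$. The bargaining rule therefore raises at least
$$\tau\,\frac nL\sum_l\Big(\frac{l-1}2-\frac{l-\log L}2\Big)=\frac{\tau n}2(\log L-1).$$
Under either rule, an agent without income receives $1/n$ of the revenue. Thus, $2d\ge\frac\tau2(\log L-1)-d-\tau$. This gives $d\ge\tau(\log L-3)/6=\delta(\log\log n-4)/42$. ∎

### Proof of Theorem 3

(a) The schedule $a$ built in the proof of Theorem 1 has slope $\delta/2$ and is constant on $(0,2]$. By (2),
$$\big\|P\big(u\,a(u/\bar u)\big)-a(1)Pu\big\|\le\delta\|u\|(\theta(u)+1).$$
The same holds for the needs schedule. Add this to the error in Theorem 1.

(b) Let $G(u)=u\log(u/\bar u)$. For any split of $u$, Jensen's inequality shows that the coordinates of $\sum_jG(u^j)-G(u)$ are nonnegative. They sum to $M$. By (3), $G$ is $1$-additive, so the logarithmic rule with slope $\delta/2$ is $\delta$-additive. It is clearly anonymous and homogeneous.

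Let $y\ne0$, $\theta=\theta(y)$ and $S=\{i:y_i>(1+\theta)\bar y\}$, so that $|S|\le n/(1+\theta)$. The coordinates of $G(y)$ sum to $Y\theta$, and those outside $S$ sum to at most $Y\log(1+\theta)$. Hence
$$\|PG(y)\|\ge2\sum_{i\in S}(PG(y))_i\ge2Y\big(\theta-\log(1+\theta)-1\big).$$
If the approximating linear rule has tax rate $t$, the problem $(y,0)$ gives
$$\delta g(\theta)\ge\delta\big(\theta-\log(1+\theta)-1\big)-2|t|.$$
When $y$ is the indicator of half of the agents, $\theta(y)=1$ and the two rules differ by $|t-\delta/2|\,Y$. So $|t|\le\delta(g(1)+1/2)$. Finally, $\theta(y)$ takes every value in $[0,\log n]$, by continuity. ∎

### Proof of Proposition 2

Both $f(x)$ and $\frac\delta2x\log x-f(x)$ are convex. By Jensen's inequality, each split of $y$ satisfies
$$0\le\sum_j\bar y^jf(y^j_i/\bar y^j)-\bar yf(y_i/\bar y)\le\frac\delta2\sum_jy^j_i\log r_{ji}.$$
Summing over $i$ and applying $P$, the effect of timing is at most $\delta M$. For two periods, this is at most $\delta Y$. Anonymity and homogeneity are clear. Continuity, nonnegativity and order preservation follow from $f(0)=0$ and $0\le f'\le1$.

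Suppose that $n$ is even and that a linear rule with tax rate $t$ is within distance $1/2$. The indicators of half of the agents and of one agent give
$$\Big|t-\frac{f(2)}2\Big|\le\frac12\quad\text{and}\quad\Big|t-\frac{f(n)}n\Big|\le\frac n{4(n-1)}.$$
As $f(2)/2\le1/8$ and $f(n)/n\to1$, this is impossible for large $n$. ∎

### Proof of Proposition 3

Let $G(u)=F(u)-a_1Pu$, where $F(\mathbf 1_{\{i\}})=a_1P\mathbf 1_{\{i\}}$. Then $G$ is balanced and vanishes on profiles with at most one nonzero coordinate.

Fix $u$ and $i\ne j$, and let $v$ be $u$ with coordinates $i$ and $j$ set to zero. Removing first $u_i$ and then $u_j$ gives
$$|G_i(u)-G_i(v)|\le\delta(u_i+\bar u)+\delta\bar u.$$
The analogous bound holds for $j$, and $G_i(v)=G_j(v)$ by anonymity. So $|G_i(u)-G_j(u)|\le\delta(u_i+u_j+4\bar u)$. Averaging over $j$ gives $|G_i(u)|\le\delta(u_i+5\bar u)$. Apply this to $F^1$ and $F^2$, and add the cost of splitting $(y,z)$ into $(y,0)$ and $(0,z)$. ∎

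### Proof of Theorem 4

Let $\Omega^1,\Omega^2$ be the maps that Lemma 2 associates with $F^1,F^2$. By (4), $R$ is within distance $2\delta$ of the rule $y-P\Omega^1(y)+P\Omega^2(z)$. Replacing $R$ by this rule, in the pooled problem and in every period, costs at most $4\delta(Y+Z)$. By Lemma 4 with $\varepsilon=2\delta$, each of the two maps satisfies
$$\Big\|P\Omega(u)-\sum_jP\Omega(u^j)\Big\|\le\delta\,(184\|u\|+36M).$$
Adding these bounds proves the result. ∎

### Proof of Proposition 4

Take $\Omega$ from Lemma 2, and let $\varepsilon=2\delta$. Let $\pi$ be an involution and $w=u+\pi u$. Then $\pi w=w$, so equal treatment of equals gives $\pi F(w)=F(w)$. Hence
$$\|w(\pi t(w)-t(w))\|=\|\pi P\Omega(w)-P\Omega(w)\|\le\varepsilon\|w\|.$$
Applying Lemma 3(ii) to $u\le w$ and to $\pi u\le w$, we obtain
$$\|\pi\Omega(u)-\Omega(\pi u)\|\le7\varepsilon\|w\|=14\varepsilon\|u\|.$$
Every permutation is a product of two involutions, so the bound $28\varepsilon\|u\|$ holds for all $\pi$. Therefore $\|\pi F(u)-F(\pi u)\|\le(2\delta+56\varepsilon)\|u\|=114\delta\|u\|$.

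By (4), each rule $\pi^{-1}R(\pi y,\pi z)$ is within distance $116\delta$ of $R$. So is their average over all $\pi$, which is anonymous, homogeneous and $\delta$-additive. ∎
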